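\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\title[Automatic regularity of elicitable statistics]{Automatic regularity of mixture continuous elicitable statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\tau$ be an $\R^k$-valued elicitable statistic on a convex class of laws that is closed under point contamination, and assume that $\tau$ is continuous on finite mixtures. Call a value inner if it is interior to the range of $\tau$ on the mixtures of finitely many laws. We prove that, near inner values, every strictly consistent scoring function becomes Lipschitz after a change of parameter, with an integrable Lipschitz constant. No envelope, convexity or continuity of the score is assumed. Strong consistency at inner values follows for stationary observations. For scores continuous in the observation, we characterize $\psi$-weak continuity at these values by the growth of the score differences. For independent observations and square integrable score differences, the reparametrized estimator is asymptotically normal at almost every finite mixture whose value is interior to the range on its mixture family. If the expected scores are continuous, all interior values are inner, and on a dense open set of them the score is convex in suitable charts, up to multiples of a single convex function.
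\end{abstract}

\maketitle

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be a stationary sequence of observations in a Polish space $E$, with empirical distributions $m_n\triangleq n^{-1}\sum_{i\le n}\delta_{\xi_i}$, and let $\tau$ be a statistic defined on a class $\M$ of laws on $E$.

When $\tau$ measures a financial risk, three properties are usually asked of it. It should be \emph{consistent}, so that $\tau(m_n)$ has the right limit. It should be \emph{robust}, so that small changes in the data have small effects, see Cont et al. \cite{con} and Kr\"atschmer et al. \cite{kra}. Finally, it should be \emph{elicitable}: for some scoring function $S$ and every $\mu\in\M$, the value $\tau(\mu)$ should be the unique minimizer of $t\mapsto\int S(t,x)\mu(dx)$. The last property is what allows competing forecasts to be ranked, see Gneiting \cite{gne}.

Fern\'andez et al. \cite{ffv} derive consistency under stationarity from the continuity of $\tau$ in a $\psi$-weak topology, and a form of robustness from a modulus of continuity. They also discuss stability in terms of a scoring function, but there $\psi$-continuity and a modulus remain additional hypotheses. This raises the question studied here: how much stability is already contained in elicitability?

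In the theory of M-estimation, the regularity of the score is an assumption. Wald \cite{wal} and Huber \cite{hub} require an integrable envelope for consistency, and the standard proof of asymptotic normality requires a Lipschitz condition with a square integrable constant, cf. \cite{vdv}, Theorem 5.23. Uniqueness of the minimizer at the true law is no substitute, as Bahadur \cite{bah} showed. Fissler and Ziegel \cite{fz2} prove that continuous strictly consistent expected scores of mixture continuous statistics have well separated minima, and they obtain consistency by assuming a uniform law of large numbers. The main known way around such conditions is to assume that $S$ is convex in $t$, see Haberman \cite{hab} and Niemiro \cite{nie}, or geodesically convex, see Brunel \cite{bru}.

More is known for real-valued statistics, where the order of the line is available. Bellini and Bignozzi \cite{bel} obtain continuity from a bound on the score. Steinwart et al. \cite{ste} show, under continuity and non-degeneracy conditions, that elicitable statistics solve an estimating equation, that is, are \emph{identifiable}. Finocchiaro and Frongillo \cite{fin} construct convex scores when $E$ is finite. For vector-valued statistics, identifiability is imposed as a separate hypothesis, cf. \cite{fz1,fro}.

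\medskip

We show that, in every finite dimension, uniqueness of the minimizer throughout a convex class can take the place of convexity of the score. The standing assumptions are that $\M$ is convex and closed under point contamination, and that $\tau:\M\to\R^k$ is elicitable and continuous on finite mixtures. The results concern \emph{inner} values, those interior to the range of $\tau$ on the mixtures of finitely many laws. If the expected scores are continuous, every interior point of the range is inner.

The main result is Theorem \ref{th:lip} of Section \ref{sec:consistency}. It states that, for $u$ and $v$ near an inner value, every strictly consistent score satisfies
\[
|S(u,x)-S(v,x)|\le C\,\Vert\Phi(u)-\Phi(v)\Vert\,\max_{a,b\in F}|S(a,x)-S(b,x)| .
\]
Here $\Phi$ is a bounded injective map into a Euclidean space and $F$ is a \emph{finite} set, so that the last factor is integrable under every law of $\M$. Thus the envelope and Lipschitz conditions of the classical theory hold automatically. Theorem \ref{th:cons} deduces strong consistency for every stationary sequence whose limiting empirical law belongs to $\M$ and has an inner value. Examples show that this fails for identifiable statistics, and in infinite dimension.

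Theorem \ref{th:convex} assumes continuous expected scores. It provides charts, on a dense open subset of the interior of the range, in which $S(\cdot,x)$ is convex up to a multiple of one fixed convex function. On dominated subclasses, $\tau$ is then identifiable at almost every point of these charts.

The last two theorems concern stability. For scores that are continuous in $x$, Theorem \ref{th:psi} shows that $\tau$ is $\psi$-continuous at all laws with inner values if and only if the differences of the scores at inner values are $O(\psi)$. Theorem \ref{th:clt} applies at almost every member of a finite mixture family whose value is interior to the range on that family. It gives a linear modulus of continuity in weighted total variation and, for independent data with square integrable score differences, asymptotic normality. Both are expressed in the parameter $\Phi$.

The proof of Theorem \ref{th:lip} is topological. The idea that unique minimizers force convexity through a fixed point argument comes from the theory of Chebyshev sets, cf. \cite{deu}, Chapter 12. The charts of Theorem \ref{th:convex} are analogous to the canonical links of Williamson et al. \cite{wil} and to the distance coordinates of Lytchak and Nagano \cite{lyt}. The use of Alexandrov's theorem to obtain quadratic growth for almost every linear perturbation is known in optimization, see Bolte et al. \cite{bol}.

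\medskip

Section \ref{sec:background} lists the classical results that we use, and Section \ref{sec:setup} contains the assumptions and their first consequences. The Lipschitz estimate and consistency are proved in Section \ref{sec:consistency}, convexity in Section \ref{sec:convexity} and the stability results in Section \ref{sec:stability}. Section \ref{sec:concluding} treats exchangeable sequences.

\section{Background}\label{sec:background}

Let $\M_1(E)$ be the set of Borel probability measures on $E$, and write $\mu f\triangleq\int f\,d\mu$. On $\R^k$ we use the maximum norm $|\cdot|$, so that the closed ball $B(t,r)$ is a cube. The Euclidean norm is denoted by $\Vert\cdot\Vert$.

\subsection{Gauges and stationary sequences}
A \emph{gauge} is a continuous function $\psi:E\to[1,\infty)$. Let $\mathfrak{C}_\psi(E)$ consist of the continuous $f$ for which $f/\psi$ is bounded, and let $\M_1^\psi(E)\triangleq\{\mu:\mu\psi<\infty\}$. The \emph{$\psi$-weak topology} on $\M_1^\psi(E)$ is generated by the maps $\mu\mapsto\mu f$ with $f\in\mathfrak{C}_\psi(E)$. It is metrizable, and the finitely supported laws are dense in it, cf. \cite{ffv}, Proposition 2 and Theorem 1. Continuity for this topology is called \emph{$\psi$-continuity}.

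For a stationary sequence $\xi$, let $\upsilon$ be a regular conditional distribution of $\xi_1$ given the shift invariant $\sigma$-algebra. For every Borel function $f$,
\begin{equation}\label{eq:birkhoff}
m_nf\to\upsilon f\qquad\text{almost surely on }\{\upsilon|f|<\infty\}.
\end{equation}
This is Birkhoff's theorem, applied on each invariant event $\{\upsilon|f|\le j\}$.

\subsection{Maps of cubes}

\begin{lemma}[Brouwer]\label{le:brouwer}
\begin{itemize}
\item[$(i)$] If $f:B(t,r)\to\R^k$ is continuous and $|f(z)-z|\le\eta<r$ for all $z$, then the range of $f$ contains $B(t,r-\eta)$.
\item[$(ii)$] If $|u-t|<r$, the inclusion of $\partial B(t,r)$ into $\R^k\setminus\{u\}$ is not homotopic to a constant map.
\item[$(iii)$] A continuous injection of an open subset of $\R^k$ into $\R^k$ is a homeomorphism onto an open set.
\end{itemize}
\end{lemma}
\begin{proof}
For $(i)$, given $u\in B(t,r-\eta)$, take a fixed point of $z\mapsto u+z-f(z)$. For $(ii)$ and $(iii)$ see, e.g., Sections 2.1 and 2.B in \cite{hat}.
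\end{proof}

\subsection{Differentiability and a maximal inequality}
The next two lemmas are needed only for Theorem \ref{th:clt}.

\begin{lemma}\label{le:diff}
Let $O\subseteq\R^N$ be open.
\begin{itemize}
\item[$(i)$] \emph{(Alexandrov)} Let $O$ be convex, let $g:O\to\R$ be concave, and let $p(w)$ be any choice of a supergradient of $g$ at $w$. For almost every $w$ there is a symmetric positive semidefinite matrix $H$ such that, as $z\to0$,
\begin{equation}\label{eq:alex}
\begin{aligned}
g(w+z)&=g(w)+z\cdot p(w)-\tfrac12z\cdot Hz+o(\Vert z\Vert^2),\\
p(w+z)&=p(w)-Hz+o(\Vert z\Vert).
\end{aligned}
\end{equation}
\item[$(ii)$] \emph{(Stepanov)} Any function $f:O\to\R$ is differentiable at almost every point $w$ at which $f(w+z)-f(w)=O(\Vert z\Vert)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Theorem 14.25 in \cite{vil} and Theorem 3.1.9 in \cite{fed}.
\end{proof}

\begin{lemma}\label{le:max}
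Let the $\xi_i$ be independent with law $\mu$. Let $f_h$, $h\in\R^N$, be square integrable Borel functions with $|f_h-f_{h'}|\le\Psi\Vert h-h'\Vert$, where $\mu\Psi^2<\infty$. Then, for $0<\delta\le M$,
\[
\mathbb{E}\sup\big|\sqrt n\,(m_n-\mu)(f_h-f_{h'})\big|\le C_N\,(\mu\Psi^2)^{1/2}\,\delta\sqrt{\log(2M/\delta)},
\]
where the supremum is over $\Vert h\Vert,\Vert h'\Vert\le M$ with $\Vert h-h'\Vert\le\delta$, and $C_N$ depends only on $N$.
\end{lemma}
\begin{proof}
The class of differences has envelope $\delta\Psi$. By Example 19.7 in \cite{vdv}, it is covered by $O((M/\varepsilon)^{2N})$ brackets of $L^2(\mu)$-size $\varepsilon(\mu\Psi^2)^{1/2}$. Apply Corollary 19.35 in \cite{vdv}.
\end{proof}

\section{Setup}\label{sec:setup}

\noindent\emph{Scores and statistics.}
Fix a non-empty class $\M\subseteq\M_1(E)$ and a map $\tau:\M\to\R^k$ with range $T$. A \emph{polytope} is the convex hull $\Delta$ of finitely many laws $\rho_1,\dots,\rho_N\in\M$, with the topology of the finite-dimensional space that they span. Its elements are written $\rho_w\triangleq\sum_iw_i\rho_i$. The following assumptions hold throughout, except in the counterexamples of Section \ref{sec:consistency}.
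\begin{itemize}
\item[(A1)] The class $\M$ is convex, and $(1-s)\mu+s\delta_x\in\M$ for all $\mu\in\M$, $x\in E$ and $0\le s<1$.
\item[(A2)] The statistic $\tau$ is elicited by a \emph{strictly consistent score} $S:T\times E\to\R$. That is, each $S(t,\cdot)$ is Borel and integrable under every $\mu\in\M$, and the \emph{expected score} $S(t,\mu)\triangleq\mu S(t,\cdot)$ satisfies
\[
S(\tau(\mu),\mu)<S(t,\mu)\qquad\text{for all }t\in T\setminus\{\tau(\mu)\}.
\]
\item[(A3)] The statistic $\tau$ is \emph{mixture continuous}, that is, continuous on every polytope.
\end{itemize}

Assumption (A1) holds for $\M_1^\psi(E)$. It also holds for the laws in $\M_1^\psi(E)$ with full support, a natural domain for quantiles and for the pair formed by Value at Risk and Expected Shortfall. Assumption (A3) is necessary for $\psi$-continuity, whatever the gauge. By (A2), the level sets of $\tau$ are convex.

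Let $\overline{\M}$ be the union of $\M$ and the finitely supported laws. By (A1),
\begin{equation}\label{eq:closure}
(1-s)\nu+s\mu\in\M\qquad\text{for }\nu\in\overline{\M},\ \mu\in\M,\ 0<s\le1 .
\end{equation}
We shall extend inequalities from $\M$ to $\overline{\M}$ by letting $s\to0$.

\medskip

\noindent\emph{Estimators.}
An \emph{estimator} is any $T$-valued function $\tau_n$ of the sample such that
\[
S(\tau_n,m_n)\le\inf_{t\in T}S(t,m_n)+n^{-2}
\]
whenever the infimum is finite. If $m_n\in\M$, we take $\tau_n\triangleq\tau(m_n)$. Measurability is not required: almost sure statements hold outside a null set, and $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to outer probability.

\medskip

\noindent\emph{Inner values.}

\begin{definition}
A point $t\in T$ is an \emph{inner value} if $t\in\inte\tau(\Delta)$ for some polytope $\Delta$, the interior being taken in $\R^k$. The open set of inner values is denoted by $T^\circ$.
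\end{definition}

This notion depends on $\tau$ only. For continuous scores it reduces to the usual interior.

\begin{proposition}\label{pr:inner}
Let $O\subseteq T$ be open in $\R^k$. If every point of $O$ is the value of a law whose expected score is continuous on $O$, then $O\subseteq T^\circ$. In particular, $T^\circ=\inte T$ if all expected scores are continuous.
\end{proposition}

The proof uses the following known fact, cf. \cite{fz2}, Section 2.

\begin{lemma}\label{le:path}
For $\nu\in\M$ and $v\in T$ there is a continuous path $\gamma$ in $T$ from $v$ to $\tau(\nu)$ such that $S(\gamma(s),\nu)<S(v,\nu)$ whenever $\gamma(s)\ne v$.
\end{lemma}
\begin{proof}
Choose $\rho\in\M$ with $\tau(\rho)=v$, and set $\gamma(s)\triangleq\tau((1-s)\rho+s\nu)$. If $\gamma(s)\neq v$, then $\gamma(s)$ has a strictly smaller expected score than $v$ under the mixture, and a strictly larger one under $\rho$. Hence it has a strictly smaller one under $\nu$.
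\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:inner}]
Let $B(t,4r)\subseteq O$ and $D\triangleq B(t,3r)$. For $z\in D$ choose a law $\rho^z$ with value $z$ and with expected score continuous on $O$, and let $b_z$ be the minimum of $S(\cdot,\rho^z)$ on $\partial B(z,r)$. Then $b_z>S(z,\rho^z)$. By Lemma \ref{le:path}, $S(v,\rho^z)\ge b_z$ for all $v\in T$ with $|v-z|\ge r$. Thus
\[
O_z\triangleq\{u\in D:S(u,\rho^z)<b_z\}
\]
is a relatively open neighbourhood of $z$, all of whose points satisfy $|u-z|<r$.

Take a finite subcover $(O_{z_j})_j$ of $D$ and a subordinate partition of unity $(\phi_j)_j$, and set $\sigma(u)\triangleq\sum_j\phi_j(u)\rho^{z_j}$. If $|v-u|\ge2r$ and $\phi_j(u)>0$, then $|v-z_j|>r$, so that $S(v,\rho^{z_j})>S(u,\rho^{z_j})$. Such a $v$ cannot minimize $S(\cdot,\sigma(u))$, and therefore $|\tau(\sigma(u))-u|<2r$. By Lemma \ref{le:brouwer}$(i)$, the image of the polytope generated by the $\rho^{z_j}$ contains $B(t,r)$.
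\end{proof}

\noindent\emph{The statistic on a polytope.}
Write $G(\mu)\triangleq S(\tau(\mu),\mu)$ for the minimal expected score. The next two lemmas need no continuity of $S$.

\begin{lemma}\label{le:gap}
The function $G$ is continuous on every polytope $\Delta$. For every $\varepsilon>0$ there is $c>0$ such that
\[
S(u,\rho)\ge G(\rho)+2c\qquad\text{for all }\rho\in\Delta\text{ and }u\in\tau(\Delta)\text{ with }|u-\tau(\rho)|\ge\varepsilon .
\]
\end{lemma}
\begin{proof}
As an infimum of affine functions, $G$ is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous, cf. \cite{roc}, Theorems 10.2 and 20.5. Hence
\[
J(\rho,\rho')\triangleq2G\big(\tfrac12(\rho+\rho')\big)-G(\rho)-G(\rho')
\]
is continuous on $\Delta\times\Delta$. It is positive when $\tau(\rho)\ne\tau(\rho')$, because the value at the midpoint differs from at least one of these two values. So, for some $c>0$, we have $J\ge2c$ on the compact set where $|\tau(\rho)-\tau(\rho')|\ge\varepsilon$. Finally, if $u=\tau(\rho')$, then $2G(\frac12(\rho+\rho'))\le S(u,\rho)+G(\rho')$, that is, $J(\rho,\rho')\le S(u,\rho)-G(\rho)$.
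\end{proof}

\begin{lemma}\label{le:section}
Let $\Delta$ be a polytope, let $D\subseteq\tau(\Delta)$ be a cube and let $\eta>0$. There is a continuous map $\sigma:D\to\Delta$, affine on each simplex of a finite triangulation of $D$, such that $|\tau(\sigma(z))-z|\le\eta$ for all $z\in D$.
\end{lemma}
\begin{proof}
Triangulate $D$ with mesh at most $1/n$. Assign to each vertex a law of $\Delta$ having that vertex as its value, and let $\sigma_n$ be the piecewise affine extension. Suppose that for every $n$ there is $z_n$ with $|\tau(\sigma_n(z_n))-z_n|>\eta$. The law $\sigma_n(z_n)$ is a mixture of $k+1$ laws whose values are within $1/n$ of $z_n$. Along a subsequence, these laws and their weights converge, and $z_n\to z$. By (A3), the limit $\rho$ of $\sigma_n(z_n)$ is a mixture of laws with value $z$, while $|\tau(\rho)-z|\ge\eta$. This contradicts the convexity of the level sets.
\end{proof}

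\section{Consistency}\label{sec:consistency}

\noindent\emph{The Lipschitz estimate.}
Given a polytope generated by $\rho_1,\dots,\rho_N$, define the \emph{score coordinates}
\[
\Phi(u)\triangleq\big(S(u,\rho_1),\dots,S(u,\rho_N)\big),\qquad u\in T .
\]
Given a finite set $F\subseteq T$, define
\[
\omega_F(\nu)\triangleq\max_{a,b\in F}|S(a,\nu)-S(b,\nu)|,\qquad\psi_F(x)\triangleq\omega_F(\delta_x).
\]
By (A2), $\psi_F$ is integrable under every law of $\M$. The following theorem will be proved by means of Proposition \ref{pr:balance} below.

\begin{theorem}\label{th:lip}
Assume \emph{(A1)--(A3)}. Let $\Delta$ be a polytope with score coordinates $\Phi$, and let $K\subseteq\inte\tau(\Delta)$ be compact. Then $\Phi$ is bounded and injective on $K$, with a uniformly continuous inverse. Moreover, there are a finite set $F\subseteq\inte\tau(\Delta)$ and a constant $C$ such that
\begin{equation}\label{eq:main}
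S(u,\nu)-S(v,\nu)\le C\,\omega_F(\nu)\,\Vert\Phi(u)-\Phi(v)\Vert
\end{equation}
for all $u\in K$, $v\in T$ and $\nu\in\overline{\M}$. In particular,
\begin{equation}\label{eq:lip}
|S(u,x)-S(v,x)|\le C\,\psi_F(x)\,\Vert\Phi(u)-\Phi(v)\Vert\qquad\text{for all }u,v\in K,\ x\in E.
\end{equation}
\end{theorem}

The main step is that any law can be brought to a prescribed value by mixing it with a law of $\Delta$ whose own value is far from the prescribed one.

\begin{proposition}\label{pr:balance}
Let $B(t,6r)\subseteq\tau(\Delta)$, and consider the compact set
\begin{equation}\label{eq:A}
A\triangleq\{\rho\in\Delta:3r\le|\tau(\rho)-t|\le5r\}.
\end{equation}
For every $u\in B(t,r)$ and every $\nu\in\M$ there are $\rho\in A$ and $s\in(0,1]$ such that $\tau((1-s)\rho+s\nu)=u$. Consequently, with $\lambda\triangleq(1-s)/s$,
\begin{equation}\label{eq:balance}
S(u,\nu)-S(v,\nu)\le\lambda\,\big(S(v,\rho)-S(u,\rho)\big)\le\lambda\,\Vert\Phi(u)-\Phi(v)\Vert
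\end{equation}
for all $v\in T$.
\end{proposition}
\begin{proof}
Take $\sigma$ from Lemma \ref{le:section}, with $D\triangleq B(t,4r)$ and $\eta\triangleq r$. For $z\in\partial D$ we have $\sigma(z)\in A$, and the segment from $z$ to $\tau(\sigma(z))$ stays at distance at least $3r$ from $t$. So the restriction of $\tau\circ\sigma$ to $\partial D$ is homotopic to the inclusion within $\R^k\setminus\{u\}$.

By (A3), the map
\[
(s,z)\in[0,1]\times\partial D\mapsto\tau\big((1-s)\sigma(z)+s\nu\big)
\]
is a homotopy from this restriction to the constant $\tau(\nu)$. By Lemma \ref{le:brouwer}$(ii)$, it takes the value $u$ at some $(s,z)$. We have $s>0$ because $\sigma(z)\in A$. Set $\rho\triangleq\sigma(z)$.

The first inequality in \eqref{eq:balance} says that $u$ minimizes the expected score of the mixture. The second holds because $S(\cdot,\rho)$ is a convex combination of the components of $\Phi$.
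\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lip}]
Let $u,v\in\tau(\Delta)$ with $|u-v|\ge\varepsilon$, and choose $\rho\in\Delta$ with value $v$. Then $\Vert\Phi(u)-\Phi(v)\Vert\ge S(u,\rho)-G(\rho)$, which by Lemma \ref{le:gap} is bounded below by a positive constant depending only on $\varepsilon$. This proves the injectivity of $\Phi$ and the uniform continuity of its inverse.

The set $K$ is covered by finitely many cubes $B(t,r)$ with $B(t,6r)\subseteq\tau(\Delta)$. Since $v$ ranges over all of $T$ in \eqref{eq:main}, we may take the union of the sets $F$ and the largest of the constants $C$ obtained for these cubes. So assume that $K=B(t,r)$, and let $A$ be given by \eqref{eq:A}.

Let $c$ be the constant of Lemma \ref{le:gap} for $\varepsilon=2r$. The open sets $\{\rho\in\Delta:S(a,\rho)<G(\rho)+c\}$, for $a\in\tau(A)$, cover $A$. Let $F$ consist of $t$ and the indices of a finite subcover. Then $F\subseteq B(t,5r)\subseteq\inte\tau(\Delta)$, and for every $\rho\in A$ there is $a\in F$ such that
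\[
S(a,\rho)-S(u,\rho)\le-c\qquad\text{for all }u\in K .
\]
Fix $\nu\in\M$ and $u\in K$, and let $\rho$ and $\lambda$ be given by Proposition \ref{pr:balance}. Choosing $v=a$ in \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:weight}
0\le c\lambda\le\max_{a\in F}S(a,\nu)-S(u,\nu).
\end{equation}

With $\nu=\rho_i$, this shows that the $i$th component of $\Phi$ is bounded above on $K$. It is bounded below by $G(\rho_i)$. Hence $\Phi(K)$ has a finite diameter $\ell$.

For $u=t$, inequality \eqref{eq:weight} gives $\lambda\le\omega_F(\nu)/c$, because $t\in F$. Then \eqref{eq:balance} gives $S(t,\nu)-S(v,\nu)\le\ell\,\omega_F(\nu)/c$ for all $v\in K$. Inserting this lower bound for $S(\cdot,\nu)$ into \eqref{eq:weight}, we find that for every $u\in K$
\begin{equation}\label{eq:lambda}
\lambda\le C\,\omega_F(\nu),\qquad\text{where }C\triangleq c^{-1}(1+\ell/c).
\end{equation}
Together with \eqref{eq:balance}, this proves \eqref{eq:main} on $\M$. It extends to $\overline{\M}$ by \eqref{eq:closure}. Taking $\nu=\delta_x$ and exchanging $u$ and $v$ gives \eqref{eq:lip}.
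\end{proof}

\noindent\emph{Convergence of the estimators.}

\begin{theorem}[Strong consistency]\label{th:cons}
Assume \emph{(A1)--(A3)}, and let $\xi$ be stationary. Almost surely, if $\upsilon\in\M$ and $\tau(\upsilon)$ is an inner value, then $\tau_n\to\tau(\upsilon)$.
\end{theorem}

This is a consequence of a deterministic statement.

\begin{proposition}\label{pr:argmin}
There is a countable set $Q\subseteq T^\circ$ with the following property. Let $\mu\in\M$ have an inner value $t$, and let $\nu_n\in\overline{\M}$ satisfy
\[
S(a,\nu_n)-S(b,\nu_n)\to S(a,\mu)-S(b,\mu)\qquad\text{for all }a,b\in Q.
\]
Then $\inf_TS(\cdot,\nu_n)$ is finite for large $n$, and every sequence $t_n\in T$ with $S(t_n,\nu_n)\le\inf_TS(\cdot,\nu_n)+o(1)$ converges to $t$.
\end{proposition}
\begin{proof}
Cover $T^\circ$ by the interiors of countably many cubes $K$, each contained in $\inte\tau(\Delta)$ for some polytope $\Delta$. By Theorem \ref{th:lip}, each $K$ is totally bounded for the metric $\Vert\Phi(u)-\Phi(v)\Vert$. Let $Q$ be the union, over these cubes, of the set $F$ and of a countable subset of $K$ that is dense for this metric.

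Choose one of the cubes with $t\in\inte K$, and fix $b\in Q\cap K$. The sequence $\omega_F(\nu_n)$ is bounded. By \eqref{eq:main}, the functions $S(\cdot,\nu_n)-S(b,\nu_n)$ and $S(\cdot,\mu)-S(b,\mu)$ therefore have a common Lipschitz constant on $K$ for the above metric. Convergence holds on a dense subset, so it is uniform on $K$.

Let $B(t,\varepsilon)\subseteq K$. Lemma \ref{le:gap}, applied to the convex hull of $\Delta$ and $\mu$, gives $c>0$ with $S(u,\mu)\ge S(t,\mu)+2c$ on $\partial B(t,\varepsilon)$. Hence, for all large $n$ and all $s\in(0,1]$, the law $\nu\triangleq(1-s)\nu_n+s\mu\in\M$ satisfies
\[
S(u,\nu)\ge S(t,\nu)+c\qquad\text{for }u\in\partial B(t,\varepsilon).
\]
The path of Lemma \ref{le:path} from $t$ to $\tau(\nu)$ cannot meet $\partial B(t,\varepsilon)$, so $|\tau(\nu)-t|<\varepsilon$. If $|v-t|\ge\varepsilon$, the path from $v$ to $\tau(\nu)$ must meet $\partial B(t,\varepsilon)$, so $S(v,\nu)\ge S(t,\nu)+c$. Letting $s\to0$, we obtain
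\[
S(v,\nu_n)\ge S(t,\nu_n)+c\qquad\text{for all }v\in T\text{ with }|v-t|\ge\varepsilon .
\]
Since $S(\cdot,\nu_n)$ is bounded on $K$, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Apply \eqref{eq:birkhoff} to the countably many functions $S(a,\cdot)$ with $a\in Q$, and then apply Proposition \ref{pr:argmin} with $\nu_n=m_n$ and $\mu=\upsilon$.
\end{proof}

The next examples show that the score, the finite dimension and the restriction to inner values are all needed.

\begin{example}[Identifiability is not enough]
Let $E\triangleq[-1,1]\times\R$, with points $x=(a,b)$. Let $\mu$ be the product of the uniform law and the symmetric stable law of index $1/2$, and let $\M$ be the convex hull of $\mu$ and the Dirac measures. Define
\[
g(s,b)\triangleq\sin b+s^{-2}\sin(s^3b),\qquad V(t,x)\triangleq\big(a-t_1,\ g(t_1,b)-t_2\big),
\]
with $g(0,b)\triangleq\sin b$. The function $V$ is jointly continuous, and bounded in $x$ for each $t$. Let $\tau(\nu)$ be the unique zero of $t\mapsto\nu V(t,\cdot)$. By symmetry $\mu g(s,\cdot)=0$ for all $s$, so $\tau$ is mixture continuous. The laws on $\{\pm1\}\times\{\pm\pi/2\}$ show that $\tau(\mu)=0$ is an inner value.

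For independent observations $(a_i,b_i)$ with law $\mu$, the mean $s_n$ of the $a_i$ is of exact order $n^{-1/2}$ in probability. Given the $a_i$, the sum $\sum_{i\le n}\sin(s_n^3b_i)$ has bounded, centred, independent terms, and its variance is of order $n|s_n|^{3/2}$, hence of order $n^{1/4}$. Its absolute value therefore tends to infinity in probability. Since $ns_n^2=O_{\mathbb P}(1)$, so does that of the second component of $\tau(m_n)$.
\end{example}

\begin{example}[Infinite dimension]
Let $E\triangleq\mathbb Z$ and $\M\triangleq\{\nu:\sum_jj^2\nu\{j\}^2<\infty\}$. For $t=(t_j)_{j\ge1}\in\ell^2$ set $S(t,j)\triangleq\Vert t\Vert^2-2jt_{|j|}$, with $t_0\triangleq0$. The expected scores are continuous. They elicit the affine statistic $\tau(\nu)_j\triangleq j(\nu\{j\}-\nu\{-j\})$, whose range $\{t:\sum_j|t_j|/j\le1\}$ is a neighbourhood of $0$. If $\mu\{j\}$ is proportional to $j^{-2}$ for $j\ne0$, then $\tau(\mu)=0$. For independent observations, however,
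\[
\Vert n\tau(m_n)-(n-1)\tau(m_{n-1})\Vert=|\xi_n|,
\]
and $\limsup_n|\xi_n|/n=\infty$ almost surely. So $\tau(m_n)$ is almost surely unbounded.
\end{example}

\begin{example}[An interior value that is not inner]
Let $E$ be the circle, and label the orbits of an irrational rotation bijectively as $O_e$, where $e$ runs over the Euclidean unit vectors of $\R^2$. On the unit disc set $S(re,x)\triangleq r^2+2r(1-2\cdot1_{O_e}(x))$. This score elicits $\tau(\nu)\triangleq\sum_e(2\nu(O_e)-1)^+e$ on $\M_1(E)$, and (A1)--(A3) hold. The uniform law has the value $0$, which is interior to the range. Along the stationary sequence generated by the rotation, $\Vert\tau(m_n)\Vert=1$ for all $n$.
\end{example}

\section{Convexity}\label{sec:convexity}

When the polytope has only $k+1$ generators, Proposition \ref{pr:balance} gives more than a Lipschitz bound.

\begin{theorem}\label{th:convex}
Assume \emph{(A1)--(A3)}, and suppose that $S(\cdot,\nu)$ is continuous for every $\nu\in\M$. A dense open subset of $\inte T$ is covered by open sets $U$ with the following property. There are a homeomorphism $y$ of $U$ onto an open ball $W\subseteq\R^k$, a law $\rho_0\in\M$, a finite set $F\subseteq T$ and a constant $C$ such that, with $f_\nu\triangleq S(y^{-1}(\cdot),\nu)$ and $f_x\triangleq f_{\delta_x}$:
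\begin{itemize}
\item[$(i)$] The function $f_{\rho_0}$ is convex on $W$, and so is $f_x+C\psi_F(x)f_{\rho_0}$ for every $x\in E$.
\item[$(ii)$] Let $V(u,x)\triangleq\nabla f_x(y(u))$ where this gradient exists, and $V(u,x)\triangleq0$ elsewhere. For every $\sigma$-finite Borel measure $\kappa$ on $E$ there is a Lebesgue null set $Z\subseteq W$ such that
\[
\tau(\nu)=u\quad\Longleftrightarrow\quad\nu V(u,\cdot)=0
\]
for all $u\in U\setminus y^{-1}(Z)$ and all $\nu\in\M$ with $\nu\ll\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $T_0$ be the union of the sets $\inte\tau(\Delta)$ over the polytopes with $k+1$ generators. We first show that $T_0$ is dense in $\inte T$. By Proposition \ref{pr:inner}, for $t\in\inte T$ and small $r$, the cube $B(t,2r)$ lies in the image of a polytope. Take $\sigma$ from Lemma \ref{le:section} with $\eta=r$. By Lemma \ref{le:brouwer}$(i)$, the range of $\tau\circ\sigma$ contains $B(t,r)$. This range is a finite union of compact images of polytopes with $k+1$ generators, one for each simplex of the triangulation. One of these images has an interior point in $B(t,r)$, which proves density.

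Now let $\Delta$ be generated by $\rho_0,\dots,\rho_k$, and let $B(t,6r)\subseteq\tau(\Delta)$. Define
\[
y(u)\triangleq\big(S(u,\rho_i)-S(u,\rho_0)\big)_{1\le i\le k}.
\]
For every $\rho\in\Delta$ there is $w\in\R^k$ such that
\begin{equation}\label{eq:affine}
S(\cdot,\rho)=S(\cdot,\rho_0)+w\cdot y(\cdot).
\end{equation}
If $y(u)=y(v)$, then $S(u,\rho)-S(v,\rho)$ does not depend on $\rho\in\Delta$. For distinct $u,v\in\tau(\Delta)$, this difference takes both signs by (A2). So $y$ is injective on $\tau(\Delta)$. By Lemma \ref{le:brouwer}$(iii)$, it maps an open neighbourhood $U\subseteq B(t,r)$ of $t$ homeomorphically onto an open ball $W$. Let $F$ and $C$ be as in \eqref{eq:lambda}.

To prove $(i)$, recall that a function on $W$ is convex if at each point it has an affine minorant touching it there. Every $u\in U$ minimizes $S(\cdot,\rho)$ for some $\rho\in\Delta$. By \eqref{eq:affine}, $f_{\rho_0}$ thus has such a minorant at $y(u)$.

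Let $\nu\in\M$. By \eqref{eq:balance}, \eqref{eq:lambda} and \eqref{eq:affine}, the function $f_\nu+\lambda f_{\rho_0}$ has such a minorant at $y(u)$ for some $\lambda\le C\omega_F(\nu)$. Adding $(C\omega_F(\nu)-\lambda)f_{\rho_0}$ preserves this property. Hence $f_\nu+C\omega_F(\nu)f_{\rho_0}$ is convex. Convexity passes to $\nu=\delta_x$ by \eqref{eq:closure}.

For $(ii)$, note that $f_x$ is a difference of convex functions, so it is differentiable almost everywhere. The map $(z,x)\mapsto f_x(z)$ is continuous in $z$ and Borel in $x$, so the set of pairs at which it is differentiable in $z$ is Borel. By Fubini's theorem there is a null set $Z$ such that, for $y(u)\notin Z$, the function $f_x$ is differentiable at $y(u)$ for $\kappa$-almost every $x$.

By \eqref{eq:affine}, the components of $\Phi\circ y^{-1}$ are convex, hence locally Lipschitz. So \eqref{eq:lip} and dominated convergence show that, for $\nu\in\M$ with $\nu\ll\kappa$, the function $f_\nu$ is differentiable at $y(u)$ with gradient $\nu V(u,\cdot)$. If $\tau(\nu)=u$, this gradient vanishes.

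Conversely, suppose that the gradient vanishes and that $\tau(\nu)\ne u$. Proposition \ref{pr:balance} then gives $\rho\in A$ and $\lambda>0$ such that $f_\nu+\lambda f_\rho$ is minimal at $y(u)$. All directional derivatives of the convex function $f_\rho$ at $y(u)$ are therefore non-negative, and $u$ minimizes $S(\cdot,\rho)$ over $U$. But $\tau(\rho)\ne u$, so Lemma \ref{le:path} provides points of $U$ with a smaller expected score under $\rho$. This is a contradiction.
\end{proof}

\section{Asymptotic stability}\label{sec:stability}

\noindent\emph{The degree of robustness.}
Kr\"atschmer et al. \cite{kra} measure the robustness of a statistic through the gauges for which it is $\psi$-continuous. These gauges can be read off a single scoring function.

\begin{theorem}\label{th:psi}
Assume \emph{(A1)--(A3)}. Let $\psi$ be a gauge with $\M\subseteq\M_1^\psi(E)$, and suppose that $S(t,\cdot)$ is continuous for every $t$. The following are equivalent:
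\begin{itemize}
\item[$(i)$] $\tau$ is $\psi$-continuous at every law of $\M$ that has an inner value;
\item[$(ii)$] $(S(u,\cdot)-S(v,\cdot))/\psi$ is bounded for each pair of inner values $u,v$.
\end{itemize}
The implication from $(i)$ to $(ii)$ holds without the continuity of $S(t,\cdot)$.
\end{theorem}
\begin{proof}
If $(ii)$ holds, then $S(a,\cdot)-S(b,\cdot)\in\mathfrak C_\psi(E)$ for $a,b\in Q$, and $(i)$ follows from Proposition \ref{pr:argmin}.

Assume $(i)$. Let $B(t,6r)\subseteq\tau(\Delta)$, and let $A$ be given by \eqref{eq:A}. We claim that there is $\eta>0$ such that, for $\rho\in A$, $\nu\in\M$ and $s\in(0,1]$,
\[
\tau((1-s)\rho+s\nu)=t\quad\Longrightarrow\quad s\,\nu\psi\ge\eta .
\]
Otherwise there are such triples with $s_n\,\nu_n\psi\to0$ and $\rho^n\to\rho\in A$. The mixtures $(1-s_n)\rho^n+s_n\nu_n$ then converge $\psi$-weakly to $\rho$. Since $\tau(\rho)$ is an inner value, $(i)$ gives $\tau(\rho)=t$, contrary to $\rho\in A$.

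Thus, for $u=t$, the weight in Proposition \ref{pr:balance} satisfies $\lambda\le1/s\le\nu\psi/\eta$. By \eqref{eq:balance} and \eqref{eq:closure},
\[
S(t,x)-S(v,x)\le\eta^{-1}\psi(x)\,\Vert\Phi(t)-\Phi(v)\Vert\qquad\text{for all }v\in T,\ x\in E.
\]
If $v$ is also inner, we exchange the roles of $t$ and $v$ and obtain $(ii)$.
\end{proof}

\begin{remark}[Qualitative robustness]
Suppose that every value is inner and that each $S(t,\cdot)$ is continuous. Taking $\psi\equiv1$ shows that $\tau$ is weakly continuous, which is Hampel's criterion for robustness, exactly when each score difference is a bounded function of the observation.

If moreover $\M=\M_1^\psi(E)$ and $(ii)$ holds, we obtain a qualitative form of Theorem 2 in \cite{ffv} in which no modulus is assumed. Let $\xi$ be stationary, and let $\theta_j:E\to E$ be Borel maps such that $\upsilon\circ\theta_j^{-1}\to\upsilon$ in probability, as random elements of $\M_1^\psi(E)$. Then, with $\pi$ the Prohorov distance,
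\[
\lim_{j\to\infty}\ \lim_{n\to\infty}\ \pi\big(\mathscr L(\tau(m_n)),\mathscr L(\tau(m_n\circ\theta_j^{-1}))\big)=0 .
\]
Indeed, by \eqref{eq:birkhoff} and Proposition \ref{pr:argmin}, the two estimators converge almost surely to $\tau(\upsilon)$ and $\tau(\upsilon\circ\theta_j^{-1})$, and $\tau$ is $\psi$-continuous.
\end{remark}

\noindent\emph{Rates.}
Assumptions (A1)--(A3) are preserved when $\tau$ is composed with any homeomorphism of $\R^k$, so they cannot imply a rate in the original coordinates. They do imply one in the score coordinates.

\begin{theorem}[Asymptotic stability and normality]\label{th:clt}
Assume \emph{(A1)--(A3)}. Let $\Delta$, $\Phi$, $K$ and $F$ be as in Theorem \ref{th:lip}, and fix $\nu_0\in\M$. For Lebesgue almost every weight vector $w$ such that $\mu\triangleq\rho_w$ has its value $t$ in $\inte K$, the following hold.
\begin{itemize}
\item[$(i)$] There is a constant $C_\mu$ such that, for all $\nu\in\M$ with $\tau(\nu)\in K$,
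\[
\Vert\Phi(\tau(\nu))-\Phi(t)\Vert\le C_\mu\int\psi_F\,d|\nu-\mu| .
\]
\item[$(ii)$] If $\mu\psi_F^2<\infty$ and the $\xi_i$ are independent with law $\mu$, then
\[
S(\tau_n,\nu_0)-S(t,\nu_0)=m_n\varphi+o_{\mathbb P}(n^{-1/2})
\]
for a Borel function $\varphi$ with $\mu\varphi=0$ that is dominated by a multiple of $\psi_F$. Moreover, $\sqrt n\,(\Phi(\tau_n)-\Phi(t))$ converges in law to a centred, possibly degenerate, normal vector.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: choice of $w$.} For $w\in(0,\infty)^N$ let $t_w$ be the value of $\tau$ at $\rho_w/\sum_iw_i$, and set
\[
g(w)\triangleq\min_{u\in T}w\cdot\Phi(u),\qquad p(w)\triangleq\Phi(t_w).
\]
The function $g$ is concave, and $p(w)$ is a supergradient at $w$. By (A3), the cone $O\triangleq\{w:t_w\in\inte K\}$ is open. Let $O_1\subseteq O$ be a Borel set of full measure on which \eqref{eq:alex} holds. On $O_1$ both $p(w)$ and $H=H(w)$ are Borel, being limits of difference quotients of $g$.

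Choose a countable $K_0\subseteq K$ with $\Phi(K_0)$ dense in $\Phi(K)$, and set
\[
\tilde S(q,x)\triangleq\inf_{a\in K_0}\big\{S(a,x)+C\psi_F(x)\Vert q-\Phi(a)\Vert\big\},\qquad q\in\R^N .
\]
By \eqref{eq:lip}, this function is finite and $\tilde S(\Phi(u),x)=S(u,x)$ for $u\in K$. It is jointly Borel, and Lipschitz in $q$ with constant $C\psi_F(x)$. Hence, for $w\in O_1$ and $x\in E$,
\[
S(t_{w+z},x)=\tilde S(p(w)-H(w)z,x)+o(\Vert z\Vert).
\]
By Lemma \ref{le:diff}$(ii)$, for each $x$ the function $w\mapsto S(t_w,x)$ is differentiable almost everywhere on $O$. At $w\in O_1$, this differentiability is equivalent to that of $z\mapsto\tilde S(p(w)-H(w)z,x)$ at $0$, which is a Borel condition on $(w,x)$. By Fubini's theorem, for almost every $w\in O_1$ it holds for $(\rho_1+\dots+\rho_N)$-almost every $x$. Likewise, by \eqref{eq:main} and Lemma \ref{le:diff}$(ii)$, the function $f(w)\triangleq S(t_w,\nu_0)$ is differentiable almost everywhere on $O$.

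The expansions \eqref{eq:alex} and these differentiability properties are preserved when $w$ is multiplied by a positive number. They therefore hold at almost every point of $O$ in the unit simplex. Fix such a point $w$.

\emph{Step 2: deterministic estimates.} For $u\in K$ set
\[
\zeta(u)\triangleq\Phi(u)-\Phi(t),\qquad R(u)\triangleq S(u,\mu)-S(t,\mu)=w\cdot\zeta(u).
\]
We have $g(w+z)\le(w+z)\cdot\Phi(u)$, with equality for $u=t_{w+z}$. By \eqref{eq:alex}, it follows that
\begin{equation}\label{eq:lower}
R(u)\ge-z\cdot\zeta(u)-\tfrac12z\cdot Hz-o(\Vert z\Vert^2),
\end{equation}
with a remainder that does not depend on $u$, and that
\begin{equation}\label{eq:upper}
R(t_{w+z})=\tfrac12z\cdot Hz+o(\Vert z\Vert^2),\qquad\zeta(t_{w+z})=-Hz+o(\Vert z\Vert).
\end{equation}
Since $\zeta$ is bounded on $K$, we may take $z=-\varepsilon\zeta(u)$ in \eqref{eq:lower}, with a small fixed $\varepsilon>0$. This gives $c>0$ such that
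\begin{equation}\label{eq:growth}
R(u)\ge c\,\Vert\zeta(u)\Vert^2\qquad\text{for all }u\in K .
\end{equation}
If $u=\tau(\nu)\in K$, then by (A2) and \eqref{eq:lip}
\[
R(u)\le(\mu-\nu)\big(S(u,\cdot)-S(t,\cdot)\big)\le C\,\Vert\zeta(u)\Vert\int\psi_F\,d|\nu-\mu| .
\]
Together with \eqref{eq:growth}, this proves $(i)$.

Let $L$ be the range of $H$, and set $D(q,x)\triangleq\tilde S(\Phi(t)+q,x)-S(t,x)$. Since $H$ is invertible on $L$, Step 1 shows that, for $\mu$-almost every $x$, the restriction of $D(\cdot,x)$ to $L$ is differentiable at $0$. Denote its gradient by $V(x)\in L$, and put $V(x)\triangleq0$ for the other $x$. Then $\Vert V\Vert\le C\psi_F$. By dominated convergence, $R(t_{w+z})=-\mu V\cdot Hz+o(\Vert z\Vert)$. Comparison with \eqref{eq:upper} shows that $\mu V$ is orthogonal to $L$, so that $\mu V=0$.

\emph{Step 3: the rate.} Under the hypotheses of $(ii)$, set
\[
Z_n(h)\triangleq n\,(m_n-\mu)D(h/\sqrt n,\cdot),\qquad Y_n\triangleq\sqrt n\,m_nV .
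\]
For $u\in K$ we have
\begin{equation}\label{eq:criterion}
n\big(S(u,m_n)-S(t,m_n)\big)=nR(u)+Z_n\big(\sqrt n\,\zeta(u)\big).
\end{equation}
Lemma \ref{le:max} applies to $f_h=\sqrt n\,D(h/\sqrt n,\cdot)$, with $\Psi=C\psi_F$ for every $n$. It shows that $\mathbb E\sup_{\Vert h\Vert\le M}|Z_n(h)|\le C'M$, and that the processes $Z_n$ are stochastically equicontinuous on bounded sets. For fixed $h\in L$, the centred variable $Z_n(h)-h\cdot Y_n$ has variance tending to $0$, by dominated convergence. Therefore, for any random vectors $h'_n$,
\begin{equation}\label{eq:linear}
h'_n=O_{\mathbb P}(1),\ \ \operatorname{dist}(h'_n,L)=o_{\mathbb P}(1)\quad\Longrightarrow\quad Z_n(h'_n)=h'_n\cdot Y_n+o_{\mathbb P}(1).
\end{equation}

By Proposition \ref{pr:argmin} and \eqref{eq:birkhoff}, with probability tending to one the empirical score is bounded below and $\tau_n\in K$. We work on this event, and put $h_n\triangleq\sqrt n\,\zeta(\tau_n)$. Comparing $\tau_n$ with $t$ in \eqref{eq:criterion} and using \eqref{eq:growth}, we get
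\[
c\Vert h_n\Vert^2\le nR(\tau_n)\le|Z_n(h_n)|+1/n .
\]
By Markov's inequality, for large $j$ the event $2^j\le\Vert h_n\Vert<2^{j+1}$ has outer probability at most $C'2^{j+1}/(c4^j-1)$. These bounds are summable and do not depend on $n$. Hence $h_n=O_{\mathbb P}(1)$, and then $nR(\tau_n)=O_{\mathbb P}(1)$.

\emph{Step 4: the limit.} Replacing $z$ by $z/\sqrt n$ in \eqref{eq:lower}, we have
\begin{equation}\label{eq:scaled}
nR(\tau_n)\ge-z\cdot h_n-\tfrac12z\cdot Hz-o(1),
\end{equation}
uniformly for $z$ in bounded sets. Maximizing over $z\in\ker H$ with $\Vert z\Vert\le M$ gives $M\operatorname{dist}(h_n,L)\le nR(\tau_n)+o(1)$. As $M$ is arbitrary, $\operatorname{dist}(h_n,L)=o_{\mathbb P}(1)$.

Now compare $\tau_n$ with $u_n\triangleq t_{w+Y_n/\sqrt n}$, which is defined and lies in $K$ with probability tending to one. By \eqref{eq:upper}, \eqref{eq:criterion} and \eqref{eq:linear},
\[
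nR(\tau_n)+h_n\cdot Y_n\le-\tfrac12Y_n\cdot HY_n+o_{\mathbb P}(1).
\]
Inserting \eqref{eq:scaled} with $z=Y_n+e_n$, for any $e_n=O_{\mathbb P}(1)$, yields
\[
-e_n\cdot(h_n+HY_n)-\tfrac12e_n\cdot He_n\le o_{\mathbb P}(1).
\]
For $e_n\triangleq-(h_n+HY_n)/(1+\Vert H\Vert)$, the left side is at least $\Vert h_n+HY_n\Vert^2/(2+2\Vert H\Vert)$. Hence $h_n=-HY_n+o_{\mathbb P}(1)$, and $h_n$ is asymptotically normal by the central limit theorem.

By \eqref{eq:upper}, we also have $\Vert\Phi(\tau_n)-\Phi(u_n)\Vert=o_{\mathbb P}(n^{-1/2})$. So \eqref{eq:main} gives
\[
S(\tau_n,\nu_0)=f(w+m_nV)+o_{\mathbb P}(n^{-1/2}),
\]
and $(ii)$ follows with $\varphi\triangleq\nabla f(w)\cdot V$.
\end{proof}

\begin{remark}
If $\Phi$ is differentiable at $t$ with an injective derivative, the delta method transfers $(ii)$ to $\sqrt n\,(\tau_n-t)$. The exceptional set of weights cannot be removed: the sample median converges more slowly than $n^{-1/2}$ at a law whose continuous density vanishes at its median.
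\end{remark}

\section{Concluding Remarks}\label{sec:concluding}

For exchangeable observations, the law of $\upsilon$ is a prior distribution, and given $\upsilon$ the $\xi_i$ are independent with law $\upsilon$. In this setting the words ``almost every'' of Theorem \ref{th:clt} can be stated in terms of the prior.

Let $\mathscr A_1,\mathscr A_2,\dots$ be finite Borel partitions of $E$ such that, for every $x$, the diameter of the cell of $\mathscr A_j$ containing $x$ tends to $0$. Call the prior \emph{regular} if, for each $j$, all cells have positive mass almost surely, and the conditional law of $(\upsilon(A))_{A\in\mathscr A_j}$ given $(\upsilon(\cdot\mid A))_{A\in\mathscr A_j}$ is absolutely continuous on the simplex. A Dirichlet process whose base measure charges every cell is regular, because the first family has a Dirichlet law and is independent of the second, cf. \cite{gho}, Chapter 3.

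\begin{corollary}
Assume \emph{(A1)--(A3)} with $\M=\M_1^\psi(E)$. Suppose that $T$ is open, that $S(t,\cdot)\in\mathfrak C_\psi(E)$ for all $t$, and that the expected scores are continuous. Let $\xi$ be exchangeable with a regular prior and $\upsilon\psi^2<\infty$ almost surely, and let $\Phi$ be the score coordinates of any polytope. Then, almost surely, the conditional law of $\sqrt n\,(\Phi(\tau_n)-\Phi(\tau(\upsilon)))$ given $\upsilon$ converges to a centred, possibly degenerate, normal law.
\end{corollary}
\begin{proof}
By Proposition \ref{pr:inner} and Theorem \ref{th:psi}, every value is inner and $\tau$ is $\psi$-continuous. Let $\mu\in\M$ charge all cells, and let $\Delta_j(\mu)$ be the polytope generated by the laws $\mu(\cdot\mid A)$, $A\in\mathscr A_j$. We claim that $t\triangleq\tau(\mu)$ lies in $\inte\tau(\Delta_j(\mu))$ for large $j$.

The conditional laws on the cells containing $x$ converge $\psi$-weakly to $\delta_x$. Since the finitely supported laws are dense, every law of $\M$ is the limit of a sequence whose $j$th term lies in $\Delta_j(\mu)$. Take $\sigma$ from Lemma \ref{le:section} on a small cube $B(t,3r)$, with $\eta=r$. Replacing the laws at the vertices of the triangulation by such approximations gives maps $\sigma_j$ into $\Delta_j(\mu)$. By continuity and compactness, $\tau\circ\sigma_j\to\tau\circ\sigma$ uniformly. Lemma \ref{le:brouwer}$(i)$ then gives $B(t,r)\subseteq\tau(\Delta_j(\mu))$ for large $j$, as claimed.

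Since $\Phi\circ\tau$ is continuous, the set $\mathfrak N$ of laws at which the asserted convergence fails under independent sampling is Borel. The event $\Omega_j\triangleq\{\tau(\upsilon)\in\inte\tau(\Delta_j(\upsilon))\}$ is measurable, because the inclusion of a given rational cube in the image of a polytope is a closed condition on the generators. Conditionally on the generators of $\Delta_j(\upsilon)$, Theorem \ref{th:clt} shows that $\Omega_j\cap\{\upsilon\in\mathfrak N\}$ confines the weights to a Lebesgue null set. Here the theorem is applied to countably many cubes $K$, with $\nu_0$ running over the laws that define $\Phi$. By regularity, this event has probability zero. By the claim, almost surely some $\Omega_j$ occurs.
\end{proof}

The results above say nothing about boundary values, where the homotopy argument of Proposition \ref{pr:balance} is not available. The charts of Theorem \ref{th:convex} are obtained only on a dense open set. Finally, while consistency needs only stationarity, the normal limit has been proved only for independent and exchangeable observations.

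\end{document}
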